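\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{enumerate,amsthm,amssymb,amsmath,mathrsfs,xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\ksd}{KSD}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Lp}{\mathcal{L}_P}
\newcommand{\Lh}{\widehat{\mathcal{L}}_P}
\newcommand{\Hh}{\widehat{\mathcal{H}}_P}
\newcommand{\HP}{\mathcal{H}_P}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\xrightarrow{w.}}
\newcommand{\PI}[1]{\mathrm{PI}(#1)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
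\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{The Exact Characterization Scope of Stein's Method\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu and Vemuri built a Stein pair on a Riemannian manifold from the Friedrichs extension of the weighted Laplacian. They showed that it characterizes weak convergence when the target $P$ has a spectral gap. We find the necessary and sufficient condition. For Markovian initial domains, which include all the concrete domains in their work, and under mild local assumptions on the density, the pair characterizes weak convergence if and only if
$\|f-P(f)\|_{L^{4/3}(P)}\le C\|\nabla f\|_{L^2(P)}$.
This is one case of a two-parameter equivalence: test functions in $L^p$ characterize weak $L^r$ convergence of densities exactly when the same inequality holds with the harmonic mean of $p$ and $r$ in place of $4/3$. The manifold may be incomplete or have a boundary, and the density may be discontinuous. We also give a further extension of the pair that characterizes weak convergence with no inequality at all. On complete manifolds, under a radial monotonicity or a curvature condition, the $L^{4/3}$ inequality is equivalent to a finite fourth moment. For a Student target, for instance, the Friedrichs pair works precisely when there are more than four degrees of freedom.
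\end{abstract}

\section{Introduction}

Stein's method compares a distribution $Q$ with a target $P$ through expectations that vanish when $Q=P$. These expectations do not involve the normalizing constant of $P$, which makes the method attractive on Riemannian manifolds, where that constant is rarely available. The comparison is reliable only if small expectations force $Q$ to be close to $P$. On a non-compact space this can fail, because mass can escape to infinity without being noticed. This paper determines when that happens for the Stein pair of Qu and Vemuri \cite{QV22}.

\subsection{Context}

Let $\mathcal P(M)$ be the set of Borel probability measures on a Riemannian manifold $M$, and write $Q(f)=\int f\,dQ$. We use the terminology of \cite{QV22}.

\begin{definition}[Stein pair]
An operator $\mathcal A$ and a class $\mathcal H$ of functions form a \emph{Stein pair} for $P$ if $P(\mathcal Af)=0$ for all $f\in\mathcal H$. The pair \emph{characterizes weak convergence} within a family of sequences $(Q_j)$ if, for each of them, $Q_j(\mathcal Af)\to0$ for all $f\in\mathcal H$ implies $Q_j\wto P$. The family is its \emph{characterization scope}.
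\end{definition}

For $dP=e^{-\phi}dv$, with $v$ the volume measure, the operator in \cite{QV22} is
\[
\Lp f=\Delta f-\langle\nabla\phi,\nabla f\rangle ,
\]
and the pair is its Friedrichs extension $(\Lh,\Hh)$ in $L^2(P)$. Their main theorem \cite[Theorem 3.2]{QV22} shows that this pair characterizes weak convergence among sequences with $dQ_j/dP$ bounded in $L^2(P)$. It removes this bound under the \emph{weighted Poincar\'e inequality} (WPI)
\[
\|f-P(f)\|_{L^2(P)}\le C\|\nabla f\|_{L^2(P)} .
\]
If in addition $e^{-\phi}\in C^{\lfloor n/2\rfloor+k+3}$, where $n=\dim M$, then test functions in $C^{k+2}\cap L^2(P)$ handle all sequences, including singular ones \cite[Theorem 3.6]{QV22}. The WPI forces exponential tails, and \cite{QV22} does not address whether it is needed for these conclusions.

\subsection{Prior Works}

\emph{Stein characterizations.} On manifolds, control of weak convergence is known for compact $M$ \cite{BOPG} and under positive Bakry--\'Emery curvature \cite{LLBF,Thompson}. The later paper \cite{QV25} treats a first-order operator. It covers all sequences when $M$ is compact, but on complete manifolds it still requires densities bounded in $L^2(P)$ \cite[Theorems 3.4 and 3.5]{QV25}. On $\R^n$, kernel Stein discrepancies control weak convergence under dissipativity conditions \cite{GM,BSGM}. Both of these papers also exhibit failures caused by escaping mass, and \cite{BSGM} does so for heavy-tailed targets and standard kernels.

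\emph{The Poisson equation.} Stein's equation for $\Lp$ is a Poisson equation. Sufficient conditions for its solvability without a spectral gap are given in \cite{PV,CCG}, in terms of drift or mixing rates. Weak Poincar\'e inequalities and their $L^q$ relatives are studied in \cite{RW,DGGW}. The closest analytic precedents of our criterion concern operators with a positive Green kernel. Brasco and Ruffini \cite{BR} characterize the embedding of the homogeneous Dirichlet space into $L^q$, $q<2$, by integrability of the torsion function. Verbitsky \cite{Verbitsky} gives a similar characterization of $L^s\to L^r$ bounds for Green operators with $r<s$. We use two devices found in \cite{BR}: testing with powers of the solution, and a Hardy inequality obtained from Picone's identity.

We know of no earlier necessary and sufficient condition on $P$ for the Friedrichs pair to characterize weak convergence.

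\subsection{Our work}

Write $\PI q$ for the inequality $\|f-P(f)\|_{L^q(P)}\le C\|\nabla f\|_{L^2(P)}$, so that the WPI is $\PI2$. Our contributions are the following.

\begin{itemize}
\item {\bf An exact criterion:} The Friedrichs pair characterizes weak convergence if and only if $\PI{4/3}$ holds (Theorem \ref{Weak}). More generally, test functions in $L^p$ characterize weak $L^r$ convergence of densities if and only if $\PI q$ holds with $2/q=1/p+1/r$ (Theorem \ref{Main}). The WPI result of \cite[Theorem 3.2]{QV22} is the sufficiency half of the case $p=r=2$. The main new step is necessity: from any failure of the inequality we construct probability densities that defeat all test functions at once.

\item {\bf A pair that always works:} Closing the operator under convergence in probability gives a Stein pair that characterizes weak convergence without any global assumption (Theorem \ref{Ext}).

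\item {\bf Less regularity:} A $C^1$ density suffices for a characterization by $C^\infty$ test functions, in every dimension. On complete manifolds, the explicit class of \cite[Theorem 3.6]{QV22} works if and only if $\PI{4/3}$ holds (Theorem \ref{Smooth}).

\item {\bf A fourth moment threshold:} On complete manifolds a finite fourth moment is necessary. It is sufficient under radial monotonicity or under a curvature condition (Theorem \ref{Moment}).
\end{itemize}

Notation and quoted results are collected in \S\ref{Background}. The theorems are stated in \S\ref{Results}, with examples in \S\ref{Applications}, and \S\ref{Conclusion} concludes. The proofs are in Appendix \ref{Proofs}.

\section{Desiderata: Geometry, Measures and Markovian Operators}\label{Background}

\subsection{Riemannian Geometry}

Throughout, $M$ is a connected smooth Riemannian manifold of dimension $n$, with metric $\langle\cdot,\cdot\rangle$, distance $d$ and interior $M^\circ$. It may be incomplete and may have a boundary. The space $W^{k,t}$ consists of functions with $k$ derivatives in $L^t(v)$, and local spaces refer to $M^\circ$. A \emph{regular domain} is a connected open set $U\Subset M^\circ$ with smooth, possibly empty, boundary. Such sets exhaust $M^\circ$. A \emph{ball} is a coordinate ball that is a regular domain. We use the following classical facts \cite[Chapters 7 and 9]{GT}, \cite[Chapter 13]{Taylor}.

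\begin{proposition}\label{Local}
Let $U$ be a regular domain, $B$ a ball, and $(f)_U$ the $v$-average of $f$ over $U$.
\begin{enumerate}
\item $\|f-(f)_U\|_{L^t(U)}\le C\|\nabla f\|_{L^t(U)}$ for $t=1,2$. For some $\sigma=\sigma(n)>2$, also $\|f-(f)_U\|_{L^\sigma(U)}\le C\|\nabla f\|_{L^2(U)}$.
\item If $1<t<\infty$, $k\ge-1$ and $\Delta u\in W^{k,t}_\loc$ in distributions, then $u\in W^{k+2,t}_\loc$.
\item If $n<t<\infty$ and $\psi\in C(\overline B)$, there is $e\in W^{2,t}(B)$ with $\Delta e=\psi$ and $\|e\|_{C^1(\overline B)}\le C\sup|\psi|$.
\end{enumerate}
\end{proposition}

\subsection{Measures}

The target is a probability measure $dP=e^{-\phi}dv$, where $\phi$ is a real Borel function. Our only standing assumption on it is the one in \cite[Theorem 3.1]{QV22}:
\[
e^{\phi}\in L^1_\loc .
\]
We write $\|\cdot\|_t$ for the norm of $L^t(P)$, $L^t_0(P)$ for its mean-zero subspace, and $t'$ for the conjugate exponent. Medians and convergence in probability refer to $P$. A median minimizes $c\mapsto\|f-c\|_1$, so for $t\ge1$,
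\begin{equation}\label{median}
\tfrac12\|f\|_t\le\|f-P(f)\|_t\le2\|f\|_t\qquad\text{if $0$ is a median of $f$}.
\end{equation}

The notation $Q_j\wto P$ means $Q_j(h)\to P(h)$ for all $h\in C_b(M)$. The notation $\rho_j\wto1$ in $L^r(P)$ means that $\rho_j\in L^r(P)$ for large $j$ and $P(\rho_jh)\to P(h)$ for all $h\in L^{r'}(P)$. As in \cite{QV22}, the statement $Q_j(h)\to0$ includes integrability of $h$ for all large $j$. If an element of $L^1(P)$ has a version in $C_b(M)$, that version is unique, and it is the one we integrate against a general $Q$.

The next result is used only for Theorem \ref{Moment}(C2).

\begin{proposition}[Klartag {\cite[Theorem 1.2]{Klartag}}]\label{Needle}
Let $M$ be complete without boundary, $n\ge2$, and $\phi$ smooth. Suppose that
\begin{equation}\label{CD}
\ric+\hess\phi+\frac{d\phi\otimes d\phi}{n-N}\ge0\qquad\text{for some }N<1 .
\end{equation}
Let $P(f)=0$ and $P(|f|\,d(o,\cdot))<\infty$ for some $o\in M$. Then there is a disintegration $P=\int\mu_I\,d\nu(I)$ with the following properties for $\nu$-a.e.\ $I$. First, $\mu_I(f)=0$. Second, $\mu_I$ is either carried by one point, or is the image under a unit-speed minimizing geodesic of a measure $e^{-V(t)}dt$ on an open interval, where $V$ is smooth and $V''\ge(V')^2/(N-1)$.
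\end{proposition}

\subsection{Weighted Sobolev Spaces and Markovian Operators}

Let $W(P)=\{f\in W^{1,1}_\loc: f,|\nabla f|\in L^2(P)\}$, with norm $(\|f\|_2^2+\|\nabla f\|_2^2)^{1/2}$. It is a Hilbert space, because for every regular domain $U$,
\begin{equation}\label{CS}
\int_U|u|\,dv\le\Big(\int_Ue^\phi dv\Big)^{1/2}\|u\|_2 .
\end{equation}

\begin{definition}[Markovian domain]
A \emph{Markovian domain} is a closed subspace $\HH\subset W(P)$, dense in $L^2(P)$, such that $F(f)\in\HH$ for every $f\in\HH$ and every Lipschitz $F:\R\to\R$.
\end{definition}

We fix a Markovian domain $\HH$. It contains the constants, and by polarization its bounded elements form an algebra. Let $\Lh$, with domain $\Hh\subset\HH$, be the self-adjoint operator in $L^2(P)$ determined by
\begin{equation}\label{form}
P(u\,\Lh f)=-P(\langle\nabla f,\nabla u\rangle),\qquad f\in\Hh,\ u\in\HH .
\end{equation}
Taking $u=1$ shows that $(\Lh,\Hh)$ is a Stein pair.

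When $\HH$ is the closure in $W(P)$ of an initial domain $\HP$ as in \cite{QV22}, this is the Friedrichs pair of that paper. The closure is Markovian whenever $\HP$ is stable under composition with smooth Lipschitz functions. Indeed, if $\HP\ni f_j\to f$ and $F_j$ are mollifications of $F$, then $F_j(f_j)$ is bounded in $W(P)$ and tends to $F(f)$ in $L^2(P)$. This covers $C_c^2\oplus\R$, $C_c^\infty\oplus\R$ and the smooth Neumann class. If $M$ is complete without boundary and $\phi$ is locally bounded, cutoff and mollification show that the closure of $C_c^\infty(M)$ is $W(P)$, which is also Markovian. Thus every concrete choice made in \cite{QV22} is included.

Put $R_\lambda=(\lambda-\Lh)^{-1}$ for $\lambda>0$. The operator $\lambda R_\lambda$ is symmetric, preserves positivity and fixes $1$ \cite[Theorem 1.4.1]{FOT}. It therefore acts as a contraction on every $L^t(P)$, $1\le t\le\infty$. We set
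\[
\BB=\{f\in\Hh: f,\Lh f\in L^\infty(P)\}=R_1L^\infty(P).
\]

\begin{definition}
Let $1\le q\le2$. We say that $\PI q$ holds if there is $C_q<\infty$ with
\[
\|f-P(f)\|_q\le C_q\|\nabla f\|_2\qquad\text{for all }f\in\HH .
\]
\end{definition}

It suffices to check this on a dense subspace of $\HH$, such as $\HP$. The condition becomes weaker as $q$ decreases.

\section{Main Results}\label{Results}

A Stein pair characterizes weak convergence as soon as Stein's equation can be solved within its class for all bounded centered data. A priori it might do so with a much smaller image, since only positive measures are tested. We therefore ask two questions.

\medskip
\noindent\fcolorbox{black}{lightgray}{\parbox{0.97\textwidth}{
\begin{itemize}
\item Is there a Stein class in which Stein's equation is always solvable?
\item For which targets do the $L^p$ members of that class suffice?
\end{itemize}}}

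\subsection{Stein Pair Extension by Convergence in Probability}

Let $\HP^0$ be the set of real measurable functions $f$, modulo null sets, for which there are $f_j\in\BB$ and $h\in L^1(P)$ such that
\begin{equation}\label{closure}
f_j\to f\ \text{in probability},\qquad \Lh f_j\to h\ \text{in }L^1(P).
\end{equation}
The following theorem answers the first question. It adapts the truncation method for elliptic equations with $L^1$ data \cite{BBGGPV}.

\begin{theorem}\label{Ext}
The function $h$ in \eqref{closure} is determined by $f$, and we denote it by $\Lh f$.
\begin{enumerate}
\item On $\HP^0$, the operator $\Lh$ has kernel $\R$ and image $L^1_0(P)$. Consequently, for every sequence $Q_j\in\mathcal P(M)$,
\[
Q_j\wto P\iff Q_j(\Lh f)\to0\ \text{ for all }f\in\HP^0\text{ with }\Lh f\in C_b(M).
\]
\item For $1\le p<\infty$, the class
\[
\HP^p:=\{f\in\HP^0: f,\Lh f\in L^p(P)\}
\]
equals $R_1L^p(P)$, and $\Lh R_1\psi=R_1\psi-\psi$ for $\psi\in L^p(P)$. In particular, $(\Lh,\HP^2)$ is the Friedrichs pair $(\Lh,\Hh)$.
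\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{PrfExt}. \end{proof}

\begin{remark}
Theorem \ref{Ext} contains a standard fact of ergodic theory. If $\rho\in L^1(P)$ annihilates $\Lh\BB$, then $R_1\rho=\rho$, so $\rho$ is constant. Hence $\BB$ alone separates $P$ from every other $Q\ll P$. By the Dunford--Pettis theorem, it also characterizes weak convergence among sequences with uniformly integrable densities. The difficulty lies in sequences that satisfy no such condition.
\end{remark}

\subsection{Exact Characterization Scope}

Our main theorem answers the second question.

\begin{theorem}\label{Main}
Let $1\le p,r<\infty$ satisfy $\frac1p+\frac1r\ge1$, and define $q\in[1,2]$ by
\[
\frac2q=\frac1p+\frac1r .
\]
The following statements are equivalent.
\begin{enumerate}
\item $\PI q$ holds.
\item For every $h\in L^{r'}_0(P)$, the equation $\Lh f=h$ has a solution $f\in\HP^p$.
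\item For every sequence of probability measures $Q_j\ll P$,
\[
\frac{dQ_j}{dP}\wto1\text{ in }L^r(P)\iff Q_j(\Lh f)\to0\ \text{ for all }f\in\HP^p\text{ with }\Lh f\in L^{r'}(P).
\]
\item For every such sequence, $Q_j(\Lh f)\to0$ for all $f\in\HP^p$ implies $\frac{dQ_j}{dP}\wto1$ in $L^r(P)$.
\end{enumerate}
When they hold, a solution in statement 2 with median $0$ satisfies
\begin{equation}\label{factor}
\|f\|_p\le\frac{(p+r)^2}{pr}\,C_q^2\,\|h\|_{r'} .
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{PrfMain}. \end{proof}

For $p=r=2$, the equivalence $1\Leftrightarrow2$ is in \cite[Theorem 3.5]{QV22}, and $2\Rightarrow3$ is \cite[Theorem 3.2(C3)]{QV22}. Theorem \ref{Main} adds the converse, so the WPI is exactly what weak $L^2$ convergence of densities requires. For $p=2$ and $1\le r\le2$ the exact exponent is $q=4r/(r+2)$.

Weak convergence of distributions is weaker than weak $L^1$ convergence of densities. It nevertheless requires the same inequality.

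\begin{theorem}\label{Weak}
Let $1\le p<\infty$ and $q=2p/(p+1)$. Suppose that $\phi$ is bounded on some non-empty open set. The following statements are equivalent.
\begin{enumerate}
\item $\PI q$ holds.
\item For every sequence $Q_j\in\mathcal P(M)$,
\[
Q_j\wto P\iff Q_j(\Lh f)\to0\ \text{ for all }f\in\HP^p\text{ with }\Lh f\in C_b(M).
\]
\item $(\Lh,\HP^p)$ characterizes weak convergence among all sequences $Q_j\ll P$.
\end{enumerate}
If they fail, there are $Q_j\in\mathcal P(M)$, each with a bounded density with respect to $P$, such that
\begin{equation}\label{escape}
\sup\big\{|Q_j(\Lh f)|:f\in\HP^p,\ \|f\|_p\le1\big\}\to0\qquad\text{and}\qquad Q_j(B)\to0
\end{equation}
for every ball $B$ on which $\phi$ is bounded.

In particular, the Friedrichs pair $(\Lh,\Hh)$ characterizes weak convergence if and only if $\PI{4/3}$ holds.
\end{theorem}
\begin{proof} See Appendix \ref{PrfWeak}. \end{proof}

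The assumption on $\phi$ holds if $\phi$ is continuous at a single point. It is not used in the implications $1\Rightarrow2$ and $1\Rightarrow3$.

\subsubsection{Smooth Test Functions}

We next pass to functions on which $\Lp$ acts classically. For $2\le k\le\infty$ and $p\in\{0\}\cup[1,\infty)$, let
\[
\DD^{k,p}=\{f\in C^k(M^\circ)\cap\HP^p:\Lh f\in C_b(M)\}.
\]

\begin{theorem}\label{Smooth}
Suppose $\phi\in C^1(M^\circ)$ and $C_c^\infty(M^\circ)\subset\HH$, and let $2\le k\le\infty$. Then $\Lh f=\Lp f$ on $M^\circ$ for $f\in\DD^{k,p}$. Consider the property that, for every sequence $Q_j\in\mathcal P(M)$,
\begin{equation}\label{star}
Q_j\wto P\iff Q_j(\Lh f)\to0\ \text{ for all }f\in\DD^{k,p}.
\end{equation}
\begin{enumerate}[(C1)]
\item For $p=0$, this property always holds.
\item For $1\le p<\infty$, it holds if and only if $\PI{2p/(p+1)}$ holds.
\item If $M$ is complete without boundary and $1<p<\infty$, then
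\[
\DD^{k,p}=\{f\in C^k(M)\cap L^p(P):\Lp f\in C_b(M)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{PrfSmooth}. \end{proof}

By (C3), the class in \cite[Theorem 3.6(C2)]{QV22} is $\DD^{k+2,2}$. The conclusion of that result therefore holds exactly under $\PI{4/3}$, and with one derivative of the density in place of $\lfloor n/2\rfloor+k+3$.

\begin{remark}
On an incomplete manifold without boundary, the class in \cite[Theorem 3.6(C1)]{QV22} contains $\DD^{k+2,2}$, so $\PI{4/3}$ is sufficient for it too. We do not claim necessity for that larger class. When $\partial M\neq\emptyset$, we assert smoothness of test functions only in the interior.
\end{remark}

\subsubsection{Moment Criteria}

Let $M$ be complete without boundary. Fix $o\in M$ and put $d_o=d(o,\cdot)$. In geodesic polar coordinates about $o$, write $dP=J(t,\theta)\,dt\,d\theta$, with $J(t,\theta)=0$ from the cut time of $\theta$ onward.

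\begin{theorem}\label{Moment}
Let $M$ be complete without boundary, $\phi$ locally bounded and $\HH=W(P)$. Let $1\le q<2$ and $m=2q/(2-q)$. Then $\PI q$ implies $P(d_o^m)<\infty$. The converse holds in each of the following cases.
\begin{enumerate}[(C1)]
\item There are $R,K>0$ such that $J(t,\theta)\le KJ(s,\theta)$ for all $\theta$ and all $R\le s\le t$.
\item $n\ge2$, $\phi$ is smooth and \eqref{CD} holds. In this case one may take $C_q=12\|d_o\|_m$.
\end{enumerate}
In either case, the Friedrichs pair characterizes weak convergence if and only if $P(d_o^4)<\infty$.
\end{theorem}
\begin{proof} See Appendix \ref{PrfMoment}. \end{proof}

On $\R^n$ with $\phi\in C^1$, condition (C1) holds as soon as $x\cdot\nabla\phi(x)\ge n-1$ for large $|x|$. Condition \eqref{CD} is the curvature-dimension condition $CD(0,N)$ with $N<1$, which allows polynomial tails. Our proof in that case follows the localization argument of Kannan, Lov\'asz and Simonovits \cite{KLS}. Related inequalities for such measures are in \cite{BL,Milman}.

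\subsection{Applications}\label{Applications}

In the first four examples, $\HH=W(P)$.

\begin{example}[Student distributions]
On $\R^n$, let $dP/dv\propto(1+|x|^2)^{-(n+\nu)/2}$ with $\nu>0$. Theorem \ref{Moment}(C1) applies, and $P(d_o^m)<\infty$ exactly when $m<\nu$. The WPI therefore fails for every $\nu$. The Friedrichs pair characterizes weak convergence if and only if $\nu>4$, and the same is true of the class $\{f\in C^\infty\cap L^2(P):\Lp f\in C_b\}$. For $1\le r<2$, the Friedrichs pair characterizes weak $L^r$ convergence if and only if $\nu>4r/(2-r)$. At $\nu=4$, the inequality $\PI q$ holds for every $q<4/3$, so no smaller exponent can replace $4/3$.
\end{example}

\begin{example}[Intrinsic distributions]
Let $M$ be complete without boundary with $\ric\ge0$, and let $dP/dv\propto\exp(-d_o^\alpha)$ with $\alpha>0$. By Bishop's comparison theorem, $J(t,\theta)$ is the product of $t^{n-1}e^{-t^\alpha}$ and a uniformly bounded non-increasing function of $t$. So Theorem \ref{Moment}(C1) applies and all moments are finite. Hence statement 2 of Theorem \ref{Weak} holds for every $p$. For $\alpha<1$ the density is not locally Lipschitz, and on $\R^n$ it has no exponential moment, so the WPI fails.
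\end{example}

\begin{example}[Hyperbolic space]
On $\mathbb H^n$, let $dP/dv\propto e^{-(n-1)d_o}(1+d_o)^{-1-\nu}$ with $\nu>0$. For $t\ge1$, $J(t,\theta)$ is comparable to $t^{-1-\nu}$. Although the density decays exponentially, the Friedrichs pair characterizes weak convergence if and only if $\nu>4$.
\end{example}

\begin{example}[Light tails are not enough]
On $\R$, choose a smooth positive density that is at most $ce^{-x^2}$ everywhere, equals $ce^{-x^2}$ on $[3j,3j+1]$, and is at most $ce^{-j^3}$ on $I_j=[3j-\frac32,3j-\frac12]$, for all $j\ge1$. Let $f_j$ rise linearly from $0$ to $1$ across $I_j$ and be constant on either side. Then $\|f_j'\|_2^2\le ce^{-j^3}$ and $\|f_j\|_1\ge ce^{-(3j+1)^2}$, and $f_j$ has median $0$ for large $j$. By \eqref{median}, even $\PI1$ fails. No class $\HP^p$ with $p\ge1$ characterizes weak convergence, while $\DD^{\infty,0}$ does. In particular, the converse in Theorem \ref{Moment} needs some hypothesis.
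\end{example}

\begin{example}[Kernel Stein discrepancy]
Assume the hypotheses of Theorem \ref{Smooth}. For a kernel $\kappa$ on $M^\circ$ with reproducing kernel Hilbert space $\mathcal H_\kappa\subset\DD^{2,p}$, put
\[
\ksd(Q)=\sup\{|Q(\Lh f)|:\|f\|_{\mathcal H_\kappa}\le1\}.
\]
We show that such a kernel with $\ksd(Q_j)\to0\iff Q_j\wto P$ always exists for $p=0$, and exists for $p\ge1$ if and only if $\PI{2p/(p+1)}$ holds. For compact $M$, explicit kernels with this property were found in \cite{BOPG}.

For necessity, the inclusion $\mathcal H_\kappa\subset L^p(P)$ is bounded by the closed graph theorem. So $\ksd(Q_j)\to0$ along the sequence in \eqref{escape}, whichever kernel is chosen.

For existence, take a dense sequence $(h_i)$ in $C_0(M)$ in which every term occurs infinitely often. Lemma \ref{Approx} gives $f_i\in\DD^{\infty,p}$ with $\|\Lh f_i-h_i+P(h_i)\|_\infty\le1/i$. Choose $a_i>0$ so small that $\sum a_i\|\Lh f_i\|_\infty<\infty$ and that $\sum a_if_i$ converges absolutely in $C^\infty(M^\circ)$, and also in $L^p(P)$ if $p\ge1$. Set $\kappa(x,y)=\sum a_i^2f_i(x)f_i(y)$. The unit ball of $\mathcal H_\kappa$ is $\{\sum c_ia_if_i:\sum c_i^2\le1\}$. It lies in $\DD^{\infty,p}$, because the graph defined by \eqref{closure} is closed. Moreover,
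\[
\ksd(Q)^2=\sum_i a_i^2\,Q(\Lh f_i)^2 .
\]
If $Q_j\wto P$, this tends to $0$ by dominated convergence. Conversely, $\ksd(Q_j)\to0$ gives $Q_j(h)\to P(h)$ for all $h\in C_0(M)$, and hence $Q_j\wto P$. The kernel depends on $P$, and we make no claim about the cost of computing it.
\end{example}

\section{Conclusion}\label{Conclusion}

Stein's equation for the weighted Laplacian always has a solution in $\HP^0$, unique up to a constant. The scope of the Friedrichs pair is decided by whether these solutions are square integrable for bounded data, and this is equivalent to the $L^{4/3}$--$L^2$ Poincar\'e inequality. For the targets of Theorem \ref{Moment} the condition is a finite fourth moment. Our arguments use the Markov property of the domain. The abstract framework of \cite{QV22} also allows non-Markovian domains, and we have not determined the scope for those.

\appendix
\section{Proofs of Theorems}\label{Proofs}

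Throughout the appendix, $A=-\Lh$. Let $f\in\BB$, and let $\Psi$ be Lipschitz and piecewise $C^1$ on an interval containing the range of $f$. Then \eqref{form} and the chain rule give
\begin{equation}\label{energy}
P\big(\Psi'(f)|\nabla f|^2\big)=P\big(\Psi(f)\,Af\big).
\end{equation}

\subsection{Proof of Theorem \ref{Ext}}\label{PrfExt}

We start with a qualitative form of the weak Poincar\'e inequality of \cite{RW}.

\begin{lemma}\label{WeakP}
If $f_j\in W(P)$ have median $0$ and $\|\nabla f_j\|_2\to0$, then $f_j\to0$ in probability. The same conclusion holds if $f_j\in\BB$ have median $0$ and $\|Af_j\|_1\to0$.
\end{lemma}
\begin{proof}
Let $U$ be a regular domain with $P(U)>1/2$, and put $c_j=(f_j)_U$. By Proposition \ref{Local} and \eqref{CS}, $f_j-c_j\to0$ in $L^1(U,v)$, hence in $P$-measure on $U$. The sets $U\cap\{f_j\ge0\}$ and $U\cap\{f_j\le0\}$ both have probability at least $P(U)-1/2$, so $c_j\to0$. Since $P(U)$ can be arbitrarily close to $1$, the first claim follows.

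For the second, \eqref{energy} gives $\|\nabla\tanh f_j\|_2^2\le P(\tanh(f_j)Af_j)\le\|Af_j\|_1$. Apply the first claim to $\tanh f_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Ext}]
\emph{The operator is well defined.} Suppose $f_j\in\BB$, $f_j\to0$ in probability and $Af_j\to h$ in $L^1(P)$. Let $S=\tanh'$, so that $0<S\le1$, $S(0)=1$ and $|S'|\le2S$. By \eqref{energy} and dominated convergence,
\[
e_j:=P\big(S(f_j)|\nabla f_j|^2\big)=P\big(\tanh(f_j)Af_j\big)\to0 .
\]
For bounded $u\in\HH$, testing \eqref{form} with $uS(f_j)$ gives
\[
|P(uS(f_j)Af_j)|\le e_j^{1/2}\|\nabla u\|_2+2\|u\|_\infty e_j\to0 .
\]
Hence $P(uh)=0$. Approximate $\operatorname{sgn}h$ in $L^2(P)$ by elements of $\HH$, truncated at $\pm1$. This gives $h=0$.

\emph{Kernel.} If $h=0$ in \eqref{closure} and $m_j$ is a median of $f_j$, then $f_j-m_j\to0$ in probability by Lemma \ref{WeakP}. So $f$ is constant.

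\emph{Image.} The image lies in $L^1_0(P)$, since $A\BB$ does. If $u\in L^\infty(P)$ annihilates $A\BB=(I-R_1)L^\infty(P)$, then $u=R_1u$, so $Au=0$ and $u$ is constant. By the Hahn--Banach theorem, $A\BB$ is dense in $L^1_0(P)$.

By Lemma \ref{WeakP}, there are $\delta_i\in(0,2^{-i}]$ such that every $g\in\BB$ with median $0$ and $\|Ag\|_1\le\delta_i$ satisfies $P(|g|>2^{-i})\le2^{-i}$. Given $h\in L^1_0(P)$, use density to write $h=\sum_{i\ge0}Ag_i$ in $L^1(P)$, where $g_i\in\BB$ has median $0$ and $\|Ag_i\|_1\le\delta_i$ for $i\ge1$. By the Borel--Cantelli lemma, $f=\sum g_i$ converges almost everywhere. Thus $f\in\HP^0$ and $Af=h$. The statement on weak convergence follows, because the image contains $h-P(h)$ for every $h\in C_b(M)$.

\emph{The classes $\HP^p$.} Approximating $\psi\in L^p(P)$ by bounded functions shows that $R_1\psi\in\HP^p$ and $AR_1\psi=\psi-R_1\psi$. Conversely, let $f\in\HP^p$ and put $u=f-R_1(f+Af)$. Then $u\in\HP^0$ and $Au=-u$. The inequality $P(\tanh(u)Au)\ge0$ holds on $\BB$ by \eqref{energy}, and it passes to the limit in \eqref{closure}. Therefore $P(u\tanh u)\le0$, and $u=0$.
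\end{proof}

The symmetry of $R_1$ now gives $P((f+Af)w)=P(f(w+Aw))$ for $f\in\HP^p$ and $w\in\BB$. Hence, for $1\le p<\infty$,
\begin{equation}\label{sym}
|P(w\,Af)|=|P(f\,Aw)|\le\|f\|_p\|Aw\|_{p'},\qquad f\in\HP^p,\ w\in\BB .
\end{equation}

\subsection{Proof of Theorem \ref{Main}}\label{PrfMain}

The next lemma is the key to necessity. It turns a failure of $\PI q$ into \emph{non-negative} functions that $A$ almost annihilates. Solving a Dirichlet problem on a small set would put a singular measure on the boundary of that set. We instead absorb the source at a bounded rate, which keeps the solution in $\BB$.

\begin{lemma}\label{Key}
Let $p,q,r$ be as in Theorem \ref{Main}, and suppose $\PI q$ fails. Then there are $w_j\in\BB$ with
\[
w_j\ge0,\qquad\|w_j\|_r=1,\qquad w_j\to0\text{ in probability},\qquad\|Aw_j\|_{p'}\to0 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: functions with small support.} By \eqref{median}, there are $f_j\in\HH$ with median $0$, $\|f_j\|_q=1$ and $\|\nabla f_j\|_2\to0$. By Lemma \ref{WeakP}, we can choose $\epsilon_j\downarrow0$ with $P(|f_j|>\epsilon_j)\to0$. For large $j$ and suitable $K_j$, the function $(|f_j|-\epsilon_j)^+\wedge K_j$ has $L^q$ norm at least $1/2$. Normalizing it gives bounded $g_j\in\HH$ with
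\[
g_j\ge0,\qquad\|g_j\|_q=1,\qquad\|\nabla g_j\|_2\to0,\qquad P(E_j)\to0,\quad\text{where }E_j=\{g_j>0\}.
\]
Choose $\lambda_j>0$ such that $\delta_j:=\|\nabla g_j\|_2^2+\lambda_j\|g_j\|_2^2\to0$. We omit the index $j$ in the next two steps.

\emph{Step 2: an equation with bounded absorption.} Put $\psi=g^{q/p'}$ if $p>1$, and $\psi=1_E$ if $p=1$. Then $\|\psi\|_{p'}=1$ and $P(\psi)\le P(E)^{1/p}$. The map
\[
u\longmapsto R_{1+\lambda}\big(\psi+u1_E+(u-1)^+1_{E^c}\big)
\]
preserves the non-negative cone of $L^\infty(P)$, and it is a contraction there with constant $1/(1+\lambda)$. Its fixed point $u\ge0$ lies in $\BB$ and solves
\begin{equation}\label{absorb}
Au+\lambda u+(u\wedge1)1_{E^c}=\psi .
\end{equation}
Positivity of $R_\lambda$ gives $0\le\lambda u\le\lambda R_\lambda\psi$, so $\|\lambda u\|_{p'}\le1$. Taking norms in \eqref{absorb}, and then integrating \eqref{absorb}, we get
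\begin{equation}\label{small}
\|Au\|_{p'}\le3,\qquad P(u\wedge1)\le P(E)+P(E)^{1/p}.
\end{equation}

\emph{Step 3: the solution is large.} For $\epsilon>0$, the function $g^2/(u+\epsilon)$ belongs to $\HH$ and vanishes outside $E$. Picone's identity reads
\[
\Big\langle\nabla u,\nabla\frac{g^2}{u+\epsilon}\Big\rangle
=|\nabla g|^2-\Big|\nabla g-\frac{g\nabla u}{u+\epsilon}\Big|^2\le|\nabla g|^2 .
\]
Testing \eqref{absorb} with this function therefore gives
\[
P\Big(\frac{\psi g^2}{u+\epsilon}\Big)\le\|\nabla g\|_2^2+\lambda\|g\|_2^2=\delta .
\]
Let $\theta=r/(r+1)$. Since $2/q+1/p'=1+1/r=1/\theta$, we have $(\psi g^2)^\theta=g^q$. Also $\theta/(1-\theta)=r$. By H\"older's inequality,
\[
1=P\big((\psi g^2)^\theta\big)
\le P\Big(\frac{\psi g^2}{u+\epsilon}\Big)^{\theta}P\big((u+\epsilon)^r\big)^{1-\theta}
\le\big(\delta\,\|u+\epsilon\|_r\big)^\theta .
\]
Letting $\epsilon\to0$ yields $\|u_j\|_r\ge1/\delta_j\to\infty$. By \eqref{small}, the functions $w_j=u_j/\|u_j\|_r$ have all the required properties.
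\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
$\mathbf{1\Rightarrow2}$. By Theorem \ref{Ext}, there is $f\in\HP^0$ with median $0$ and $\Lh f=h$. Let $f_j$ be as in \eqref{closure}. Put $\beta=p/q$, so that $2\beta-1=p/r>0$. For $0<\epsilon<K$, define the bounded odd Lipschitz functions
\[
\Phi(t)=\int_0^t\beta|\tau|^{\beta-1}1_{\{\epsilon<|\tau|<K\}}\,d\tau,\qquad
\Psi(t)=\int_0^t\Phi'(\tau)^2\,d\tau .
\]
By $\PI q$ and \eqref{energy},
\[
\|\Phi(f_j)-P(\Phi(f_j))\|_q^2\le C_q^2\,P(\Psi(f_j)Af_j).
\]
By dominated convergence, the same holds with $f$ in place of $f_j$. The function $\Phi(f)$ has median $0$. With $f_K=|f|\wedge K$, we also have $|\Psi(f)|\le\frac{\beta^2}{2\beta-1}f_K^{2\beta-1}$. Apply \eqref{median} and H\"older's inequality, and let $\epsilon\to0$, so that $|\Phi(f)|\uparrow f_K^\beta$. The result is
\[
\|f_K\|_p^{2\beta}\le\frac{4\beta^2}{2\beta-1}\,C_q^2\,\|h\|_{r'}\|f_K\|_p^{2\beta-1}.
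\]
Here $4\beta^2/(2\beta-1)=(p+r)^2/(pr)$. Dividing and letting $K\to\infty$ proves \eqref{factor}. Since $r'\ge p$, also $h\in L^p(P)$, and so $f\in\HP^p$.

\medskip
$\mathbf{2\Rightarrow3}$. By statement 2, the right side of the equivalence says that $Q_j(h)\to P(h)$ for all $h\in L^{r'}(P)$. It remains to see that this forces $\rho_j=dQ_j/dP\in L^r(P)$ for large $j$. Suppose $\rho_j\notin L^r(P)$ for infinitely many $j$. For each such $j$, the converse of H\"older's inequality gives $h_j\ge0$ with $\|h_j\|_{r'}\le2^{-j}$ and $Q_j(h_j)\ge j$. Then $h=\sum h_j$ lies in $L^{r'}(P)$ and $Q_j(h)\ge j$ infinitely often, a contradiction.

\medskip
$\mathbf{3\Rightarrow4}$ is immediate.

\medskip
$\mathbf{4\Rightarrow1}$. Suppose $\PI q$ fails, and take $w_j$ from Lemma \ref{Key}.

If $r=1$, put $\rho_j=w_j$. These probability densities tend to $0$ in probability, so they are not uniformly integrable. By the Dunford--Pettis theorem, they do not converge weakly in $L^1(P)$.

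If $r>1$, the $w_j$ are uniformly integrable, so $P(w_j)\to0$. Choose $t_j\to\infty$ with $t_j(P(w_j)+\|Aw_j\|_{p'})\to0$, and put $\rho_j=1-t_jP(w_j)+t_jw_j$. For large $j$ this is a probability density with $\|\rho_j\|_r\ge t_j$. So the sequence does not converge weakly in $L^r(P)$.

In both cases $\rho_j\in\BB$ and $\|A\rho_j\|_{p'}\to0$. By \eqref{sym}, the measures $Q_j=\rho_jP$ satisfy $Q_j(\Lh f)\to0$ for all $f\in\HP^p$. Hence statement 4 fails.
\end{proof}

\subsection{Proof of Theorem \ref{Weak}}\label{PrfWeak}

\begin{proof}
Suppose $\PI q$ holds. By Theorem \ref{Main} with $r=1$, we have $h-P(h)\in\Lh\HP^p$ for every $h\in C_b(M)$. This gives statements 2 and 3.

Suppose $\PI q$ fails. Take $w_j$ from Lemma \ref{Key} with $r=1$, and let $Q_j=w_jP$. The first part of \eqref{escape} follows from \eqref{sym}. For the second, put $z_j=(1+w_j)^{1/q}$. Since $2/q-1=1/p$, identity \eqref{energy} with $\Psi(t)=(1+t)^{1/p}$ gives
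\[
\|\nabla z_j\|_2^2=\frac p{q^2}\,P\big((1+w_j)^{1/p}Aw_j\big)\le\frac p{q^2}\,2^{1/p}\|Aw_j\|_{p'}\to0 .
\]
Let $B$ be a ball on which $\phi$ is bounded, so that $P$ and $v$ are comparable on $B$. By Proposition \ref{Local}, $z_j-(z_j)_B\to0$ in $L^2(B)$. Since $z_j\to1$ in probability, $(z_j)_B\to1$, and hence $z_j^2\to1$ in $L^1(B)$. As $q\le2$, we have $0\le w_j\le z_j^2-1$, so $Q_j(B)\to0$.

At least one such ball exists. Weak convergence would require $\liminf Q_j(B)\ge P(B)>0$. Thus statements 2 and 3 both fail.
\end{proof}

\subsection{Proof of Theorem \ref{Smooth}}\label{PrfSmooth}

We assume the hypotheses of the theorem. Since $\phi$ is continuous, $W(P)\subset W^{1,2}_\loc$ and $C^1_c(M^\circ)\subset\HH$. Integration by parts then shows that
\begin{equation}\label{compact}
\chi\in C_c^1(M^\circ)\cap W^{2,2}_\loc,\quad\Lp\chi\text{ bounded}
\quad\Longrightarrow\quad\chi\in\BB,\quad\Lh\chi=\Lp\chi .
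\end{equation}

\begin{lemma}\label{Reg}
If $f\in\HP^0$ and $h=\Lh f$, then $f\in L^t_\loc$ for some $t>1$, and
\begin{equation}\label{veryweak}
P(f\,\Lp\chi)=P(h\chi)\qquad\text{for all }\chi\in C_c^\infty(M^\circ).
\end{equation}
If any $f,h\in L^t_\loc$ with $1<t<\infty$ satisfy \eqref{veryweak}, then $f\in W^{2,t}_\loc$ and $\Lp f=h$ almost everywhere.
\end{lemma}
\begin{proof}
Take $\sigma>2$ from Proposition \ref{Local} and fix $\beta\in(1/\sigma,1/2)$. Let $\Phi(t)=\int_0^t(1+|\tau|)^{\beta-1}d\tau$. The function $\Psi(t)=\int_0^t\Phi'(\tau)^2d\tau$ is bounded. For $f_j$ as in \eqref{closure}, identity \eqref{energy} therefore bounds $\|\nabla\Phi(f_j)\|_2$. On a ball $B$, the functions $\Phi(f_j)-(\Phi(f_j))_B$ are then bounded in $L^\sigma(B)$. The averages are bounded too, because $\Phi(f_j)$ converges in probability. Thus $f_j$ is bounded in $L^{\beta\sigma}(B)$, with $\beta\sigma>1$. It follows that $f\in L^{\beta\sigma}_\loc$ and $f_j\to f$ in $L^1_\loc$. By \eqref{compact}, $P(f_j\Lp\chi)=P(\chi\Lh f_j)$, and \eqref{veryweak} follows in the limit.

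For the second claim, put $w=fe^{-\phi}$. Equation \eqref{veryweak} says that
\[
\Delta w=he^{-\phi}-\Div(w\nabla\phi)\in W^{-1,t}_\loc .
\]
By Proposition \ref{Local}, $w$ and hence $f$ lie in $W^{1,t}_\loc$. The equation now reads $\Div(e^{-\phi}\nabla f)=he^{-\phi}$. Testing it with $e^\phi\chi\in C_c^1$ gives $\Delta f=h+\langle\nabla\phi,\nabla f\rangle\in L^t_\loc$. A second use of Proposition \ref{Local} finishes the proof.
\end{proof}

\begin{lemma}\label{Approx}
Suppose that $p=0$, or that $p\ge1$ and $\PI{2p/(p+1)}$ holds. For every $h\in C_b(M)$ with $P(h)=0$ and every $\epsilon>0$, there is $\tilde f\in\DD^{\infty,p}$ with $\|\Lh\tilde f-h\|_\infty\le\epsilon$.
\end{lemma}
\begin{proof}
Theorem \ref{Ext} or Theorem \ref{Main} gives $f\in\HP^p$ with $\Lh f=h$. Alternating Lemma \ref{Reg} with the Sobolev embedding shows that $f\in W^{2,t}_\loc$ for all $t<\infty$. So $f\in C^1(M^\circ)$, and $\Delta f=h+\langle\nabla\phi,\nabla f\rangle$ is continuous.

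Take a locally finite cover of $M^\circ$ by balls $B_i$, $i\ge1$, and a partition of unity $\chi_i\in C_c^\infty(B_i)$. Choose $\psi_i\in C^\infty(\overline{B_i})$ uniformly close to $\Delta f$. Solve $\Delta e_i=\psi_i-\Delta f$ on $B_i$ by Proposition \ref{Local}, with $t=n+1$. Then $f+e_i$ is smooth in $B_i$. Both $\|e_i\|_{C^1}$ and the continuous function $\Delta e_i$ can be made uniformly small. Hence $\Lp(\chi_ie_i)\in C_c(M^\circ)$, and we can arrange
\[
\|\chi_ie_i\|_\infty+\|\Lp(\chi_ie_i)\|_\infty\le2^{-i}\epsilon .
\]
By \eqref{compact} and closedness of $\Lh$, the sum $e=\sum\chi_ie_i$ lies in $\BB$, with $\Lh e\in C_b(M)$ and $\|\Lh e\|_\infty\le\epsilon$. The function $\tilde f=f+e=\sum\chi_i(f+e_i)$ is smooth in $M^\circ$ and has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Smooth}]
Lemma \ref{Reg} gives $\Lh f=\Lp f$ for $f\in\DD^{k,p}$. The implication $\Rightarrow$ in \eqref{star} always holds, because $\Lh f$ is bounded, continuous and centered. Lemma \ref{Approx} gives the reverse implication for $p=0$, and also under $\PI{2p/(p+1)}$. If that inequality fails, the sequence in \eqref{escape} violates \eqref{star}. This proves (C1) and (C2).

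For (C3) we use the cutoff argument of Yau and Strichartz \cite{Yau,Strichartz}. Let $f\in C^k(M)\cap L^p(P)$ with $\Lp f\in C_b(M)$, and put $u=f-R_1(f-\Lp f)\in L^p(P)$. It suffices to show that $u=0$. By Theorem \ref{Ext} and Lemma \ref{Reg}, $P(u\Lp\chi)=P(u\chi)$ for all $\chi\in C_c^\infty(M)$. Bootstrapping with Lemma \ref{Reg} gives $u\in W^{2,t}_\loc$ for all $t<\infty$, and $\Lp u=u$.

Let $\Psi(t)=t(1+t^2)^{(p-2)/2}$ and $c=\min(1,p-1)$. Then $\Psi'(t)\ge c(1+t^2)^{(p-2)/2}$. Let $\chi_R=(2-d_o/R)^+\wedge1$, which has compact support by completeness. Test $\Lp u=u$ with $\chi_R^2\Psi(u)$ and complete the square:
\begin{align*}
P\big(\chi_R^2u\Psi(u)\big)
&=-P\big(\chi_R^2\Psi'(u)|\nabla u|^2\big)-2P\big(\chi_R\Psi(u)\langle\nabla\chi_R,\nabla u\rangle\big)\\
&\le P\Big(|\nabla\chi_R|^2\frac{\Psi(u)^2}{\Psi'(u)}\Big)
\le\frac{P\big((1+u^2)^{p/2}\big)}{cR^2}.
\end{align*}
Letting $R\to\infty$ gives $P(u\Psi(u))=0$, so $u=0$.
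\end{proof}

\subsection{Proof of Theorem \ref{Moment}}\label{PrfMoment}

The exponents satisfy $1/q=1/m+1/2$. Both sufficient conditions reduce to a one-dimensional estimate.

\begin{lemma}\label{OneD}
Let $\mu$ be a finite measure on $\R$ whose density is non-decreasing on $(-\infty,t_0)$ and non-increasing on $(t_0,\infty)$. Let $\delta\ge0$ satisfy $|t-t'|\le\delta(t)+\delta(t')$ for all $t,t'$ in a set of full $\mu$-measure. Then, for Lipschitz $F$,
\[
\|F-F(t_0)\|_{L^q(\mu)}\le6\,\|\delta\|_{L^m(\mu)}\|F'\|_{L^2(\mu)} .
\]
\end{lemma}
\begin{proof}
By homogeneity, we may assume that $\mu$ is a probability measure. By Khinchine's theorem \cite[\S V.9]{Feller}, such a unimodal measure is the law of $T=t_0+UZ$, with $U$ uniform on $[0,1]$ and independent of $Z$. Put $G(z)^2=\int_0^1F'(t_0+uz)^2du$. Then $|F(T)-F(t_0)|\le|Z|G(Z)$ and $\mathbb E\,G(Z)^2=\|F'\|^2_{L^2(\mu)}$. By H\"older's inequality,
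\[
\|F-F(t_0)\|_{L^q(\mu)}\le\|Z\|_{L^m}\|F'\|_{L^2(\mu)} .
\]
Let $U'$ be uniform and independent of $(U,Z)$, and let $T'=t_0+U'Z$, which also has law $\mu$. Since $\mathbb E|U-U'|=1/3$,
\[
\tfrac13\|Z\|_{L^m}\le\|T-T'\|_{L^m}\le2\|\delta\|_{L^m(\mu)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Moment}]
\emph{Necessity.} Choose $R_0$ with $P(d_o\le R_0)\ge1/2$, and put $\zeta=(d_o-R_0)^+\wedge L$ for $L>0$. The bounded Lipschitz function $\zeta^{m/q}=\zeta^{1+m/2}$ has median $0$. By $\PI q$ and \eqref{median},
\[
\|\zeta\|_m^{1+m/2}\le(m+2)\,C_q\|\zeta\|_m^{m/2}.
\]
So $\|\zeta\|_m\le(m+2)C_q$. Letting $L\to\infty$ gives $P(d_o^m)<\infty$.

For the converse, assume $P(d_o^m)<\infty$. By density, it suffices to treat $f\in C_c^\infty(M)$.

\medskip
(C1) Take a regular domain $U\supset\{d_o\le R\}$, and $\chi\in C_c^\infty(U)$ with $\chi=1$ on $\{d_o\le R\}$. Put $c=(f)_U$ and $u=(1-\chi)(f-c)$. Since $\phi$ is bounded on $U$, Proposition \ref{Local} gives
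\[
\|\chi(f-c)\|_2+\|\nabla u\|_2\le C\|\nabla f\|_2 ,
\]
with $C$ independent of $f$. Fix $\theta$. Let $\tilde J(t)=\inf_{R\le s\le t}J(s,\theta)$ for $t\ge R$, and $\tilde J(t)=0$ for $t<R$. Then $J/K\le\tilde J\le J$ on $[R,\infty)$. The function $F(t)=u(\exp_o t\theta)$ vanishes on $[0,R]$. Lemma \ref{OneD}, with $d\mu=\tilde J\,dt$, $t_0=R$ and $\delta(t)=|t|$, gives for almost every $\theta$
\[
\int|F|^qJ\,dt\le6^qK\Big(\int t^mJ\,dt\Big)^{q/m}\Big(\int|F'|^2J\,dt\Big)^{q/2}.
\]
Integrate in $\theta$ and use H\"older's inequality, noting that $q/m+q/2=1$. This yields $\|u\|_q\le6K^{1/q}\|d_o\|_m\|\nabla u\|_2$. Since $f-c=\chi(f-c)+u$ and $\|f-P(f)\|_q\le2\|f-c\|_q$, the inequality $\PI q$ follows.

\medskip
(C2) Apply Proposition \ref{Needle} to the bounded function $u=f-P(f)$. Almost every $\mu_I$ is finite. Suppose $\mu_I$ is the image of $d\mu=e^{-V}dt$ under a geodesic $\gamma$. The inequality for $V$ says that $e^{V/(1-N)}$ is convex. Hence $e^{-V}$, extended by zero, is unimodal. It has a finite mode $t_0$ in the closure of the interval, because it is integrable. Since $\gamma$ is minimizing, $\delta=d_o\circ\gamma$ satisfies the hypothesis of Lemma \ref{OneD}. The Lipschitz function $F=u\circ\gamma$ has $\mu$-mean zero, so $\|F\|_{L^q(\mu)}\le2\|F-F(t_0)\|_{L^q(\mu)}$. Therefore
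\[
\mu_I(|u|^q)\le12^q\,\mu_I(d_o^m)^{q/m}\,\mu_I(|\nabla u|^2)^{q/2}.
\]
If $\mu_I$ is carried by one point, the left side vanishes because $\mu_I(u)=0$. Integrating in $I$ and using H\"older's inequality gives $\|u\|_q\le12\|d_o\|_m\|\nabla f\|_2$.

The last assertion is Theorem \ref{Weak} with $p=2$, for which $q=4/3$ and $m=4$.
\end{proof}

\end{document}
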